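# On Estimating the Average Degree with One Invariant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sarlós proved that logarithmically many samples suffice to estimate the average degree of a graph, if nodes can be drawn with probability proportional to their degree plus a chosen constant. We give a simpler proof of this theorem. Our estimator holds one guess and moves it up or down after each sample. Its expected error obeys an exact linear recurrence, so the analysis needs only an induction and Markov's inequality. The proof also reduces the dependence on the initial range from logarithmic to doubly logarithmic. Separately, we give a short proof of the guarantee for the original estimator, with its constants unchanged.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]; G.3 [Probability and Statistics]

**Keywords:** Average degree; Graph sampling; Stochastic approximation

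## 1. INTRODUCTION

The average degree is among the most basic statistics of a network, and the two obvious ways of sampling both have trouble with it. Uniform samples can miss the few nodes that carry most of the edges. Degree-proportional samples can miss the many nodes that carry almost none.

Dasgupta, Kumar, and Sarlós [5] overcame this by drawing a node $v$ with probability proportional to $\deg(v)+c$, where the algorithm chooses $c$. Suppose that the average degree $d$ is known to lie in $[L,U]$. Their main theorem gives an estimate that lies in $[(1-2\epsilon)d,\,(1+4\epsilon)d]$ with probability at least $1-\delta$, using

$$O\!\left(\frac{\log(1/\delta)}{\epsilon^2}+\log\frac UL\left(\log\frac1\delta+\log\log\frac UL\right)\right) \tag{1}$$

samples. The number of nodes need not be known.

Their proof has two stages. The first finds $d$ up to a constant factor by testing $c=L,2L,4L,\dots$. It uses a two-sided tail estimate for the sampled degree, Hoeffding's inequality, and a union bound over the guesses. The second refines the result with a ratio estimator. Its numerator and denominator each need a variance bound and Bernstein's inequality.

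**Our results.** We replace both stages by a single loop, called Nudge. A sample taken with parameter $c$ yields a coin with odds $d:c$. Nudge multiplies $c$ by a step size $\lambda$ on heads and divides it by $\lambda$ on tails. For the potential $\Psi(c)=c/d+d/c-1$, the new guess $c'$ satisfies

$$E[\Psi(c')]=\frac{\Psi(c)}{\lambda}+\lambda-1 .$$

This holds however far $c$ is from $d$, so no preliminary approximation is needed. The median of independent runs has the accuracy and confidence of [5], in the same model and from the same inputs. In the worst case it uses

$$O\!\left(\left(\frac1{\epsilon^2}+\log\log\frac UL\right)\log\frac1\delta\right) \tag{2}$$

samples, which improves on (1). The complete proof consists of Lemma 1 and Sections 5.1 and 5.2.

The theorem in [5] is worded for a particular estimator, called Combined. To cover that wording too, Section 5.3 derives the guarantee for Combined directly from Lemma 1. The main proof does not depend on that section.

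## 2. RELATED WORK

Two lines of work are relevant: sampling algorithms for the average degree, and sequential estimation from binary outcomes.

The closest work is [5], from which we take the problem and the sampling distribution. The expectation in our Lemma 1 is also computed there, within the proof of Theorem 8. We know of no later simplification of their proof.

Feige [8] and Goldreich and Ron [9] estimated the average degree from uniform node samples, the latter also using neighbor queries. Eden and Seshadhri [7] recently gave a short analysis in the latter model. Beretta and Tětek [2], Beretta, Chakrabarty, and Seshadhri [1], and Chanda [3] also allow degree-proportional samples. These models lack the tunable distribution of [5], and their worst-case sample complexity is polynomial in the number of nodes.

The form of our update is classical. On a logarithmic scale, it is the up-and-down method of Dixon and Mood [6] with shrinking steps, that is, a Robbins–Monro iteration [13] for a logistic response. Joseph [11] optimized the steps of such iterations under approximations. Exponential potentials are standard in drift analysis [10], and Cortez and Tossounian [4] bound exponential moments for the closely related Elo rating process. A doubly logarithmic term is also what one would expect from noisy binary search [12] over the $\log(U/L)$ possible scales.

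We use none of these results. What is new here, to our knowledge, is the exact recurrence of Lemma 4, the step sizes it suggests, and the resulting proof.

## 3. PRELIMINARIES

Throughout, $G=(V,E)$ is an undirected graph with $n$ nodes and average degree $d=\frac1n\sum_v\deg(v)$. An estimator receives bounds $0<L\le d\le U$ and parameters $0<\epsilon\le 1/2$ and $0<\delta<1$. It does not receive $n$. We call an estimate $\hat d$ *accurate* if

$$(1-2\epsilon)d\le \hat d\le(1+4\epsilon)d .$$

We work in the *ideal model* of [5]. To take a sample, the estimator chooses $c>0$ and receives a fresh node $v\sim\mathcal D_{\mathrm d,c}$ together with its degree, where

$$\mathcal D_{\mathrm d,c}(v)=\frac{\deg(v)+c}{n(d+c)} .$$

Logarithms are natural unless a base is shown. Inside $O(\cdot)$ they are taken to be at least 1.

The graph enters the analysis only through the following fact.

**Lemma 1.** *Let $v\sim\mathcal D_{\mathrm d,c}$ and $X=\frac{\deg(v)}{\deg(v)+c}$. Then $E[X]=\frac{d}{d+c}$.*

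*Proof.* The factors $\deg(v)+c$ cancel, leaving $E[X]=\sum_v \frac{\deg(v)}{n(d+c)}=\frac d{d+c}$. □

The next inequality is needed only in Section 5.3.

**Theorem 2 (Hoeffding's inequality).** *Let $\bar Y$ be the average of $r$ independent random variables with values in $[0,1]$, and let $t>0$. Then each of the events $\bar Y\ge E[\bar Y]+t$ and $\bar Y\le E[\bar Y]-t$ has probability at most $e^{-2rt^2}$.*

## 4. ESTIMATION IN THE IDEAL MODEL

We describe our estimators and then recall the original one. The proofs follow in Section 5.

### 4.1 Our estimators

Nudge uses its current guess as the sampling parameter. By Lemma 1, a guess below $d$ is more likely to rise, and a guess above $d$ is more likely to fall. The step size follows a fixed schedule.

```
Algorithm 1  Nudge(G, L, U, ε)
  c ← L;  λ ← √(U/L)
  while λ² > 1 + ε² do
    v ~ D_{d,c}
    with probability deg(v)/(deg(v)+c) set c ← cλ, otherwise set c ← c/λ
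    λ ← √(2λ − 1)
  return c
```

The second estimator raises the confidence in the standard way.

```
Algorithm 2  Median(G, L, U, ε, δ)
  k ← the least odd integer ≥ 8 log(1/δ)
  return the median of k independent runs of Nudge(G, L, U, ε)
```

### 4.2 The original estimator

The estimator Combined of [5] takes $U/L=2^\ell$ for an integer $\ell\ge1$, which can be arranged by increasing $U$. It works as follows.

1. For $c=L,2L,\dots,U$ in turn, draw $r=\lceil72\log(4\ell/\delta)\rceil$ nodes from $\mathcal D_{\mathrm d,c}$. Accept $c$ and end the search if at least a $5/12$ fraction of them have degree at most $c$. If every guess is rejected, set $c=U$.
2. Draw $s=\lceil36\epsilon^{-2}\log(8/\delta)\rceil$ fresh nodes $v_i\sim\mathcal D_{\mathrm d,c}$ and return
$$\hat d=\sum_i\frac{\deg(v_i)}{\deg(v_i)+c}\Big/\sum_i\frac1{\deg(v_i)+c}.$$

**Theorem 3 ([5, Theorem 17]).** *Combined is accurate with probability at least $1-\delta$, and its number of samples is bounded by (1).*

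## 5. PROPERTIES OF THE ESTIMATORS

We analyze one run of Nudge, deduce the main theorem, and then turn to Combined.

### 5.1 Sample complexity of Nudge

We measure the error of a guess $c>0$ by

$$\Psi(c)=\frac cd+\frac dc-1=1+\frac{(c-d)^2}{cd}.$$

**Lemma 4.** *If an iteration of Nudge starts with guess $c$ and step size $\lambda$, then the next guess $c'$ satisfies $E[\Psi(c')]=\Psi(c)/\lambda+\lambda-1$.*

*Proof.* Put $x=c/d$. By Lemma 1, the guess rises with probability $\frac1{1+x}$ and falls with probability $\frac x{1+x}$. Hence

$$
\begin{aligned}
E[\Psi(c')]+1
&=\frac1{1+x}\left(\lambda x+\frac1{\lambda x}\right)+\frac x{1+x}\left(\frac x\lambda+\frac\lambda x\right)\\
&=\lambda+\frac{1+x^3}{\lambda x(1+x)}
=\lambda+\frac{x-1+1/x}{\lambda}
=\lambda+\frac{\Psi(c)}\lambda. \qquad\square
\end{aligned}
$$

The lemma explains the schedule. The quantity $\Psi/\lambda+\lambda-1$ is smallest when $\lambda^2=\Psi$, and it then equals $2\lambda-1$.

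**Theorem 5.** *Nudge is accurate with probability at least $3/4$. It uses at most $\log_2\log_2(2U/L)+\lceil10/\epsilon^2\rceil$ samples.*

*Proof.* The step sizes do not depend on the samples. Write $\lambda'=\sqrt{2\lambda-1}$ for the step size that follows $\lambda>1$, and note that $1<\lambda'<\lambda$.

*Accuracy.* The loop maintains the invariant

$$E[\Psi(c)]\le\lambda^2 .$$

It holds at the start because $\Psi(L)\le d/L\le U/L$. If it holds before an iteration, then Lemma 4 gives

$$E[\Psi(c')]\le\lambda^2/\lambda+\lambda-1=\lambda'^2 .$$

The loop ends with $\lambda^2\le1+\epsilon^2$, so the final ratio $x=c/d$ satisfies $E[(x-1)^2/x]\le\epsilon^2$.

If $x<1-2\epsilon$, then $(x-1)^2/x>4\epsilon^2$. If $x>1+4\epsilon$, then $(x-1)^2/x>16\epsilon^2/(1+4\epsilon)>4\epsilon^2$. By Markov's inequality, the output is inaccurate with probability at most $1/4$.

*Number of samples.* Since $\lambda'/2\le\sqrt{\lambda/2}$, the $j$th iteration starts with $\log_2(\lambda/2)\le2^{-j}\log_2(U/L)$. So at most $\log_2\log_2(2U/L)$ iterations start with $\lambda>4$. Every later iteration increases the positive quantity $1/(\lambda^2-1)$ by

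$$\frac1{2(\lambda-1)}-\frac1{\lambda^2-1}=\frac1{2(\lambda+1)}\ge\frac1{10},$$

and the loop ends once this quantity reaches $1/\epsilon^2$. □

**Remark 6.** If the sampling parameter is required to stay in $[L,U]$, move $c$ to the nearest point of that interval after each update. This moves $c$ toward $d$ without passing it, so $\Psi(c)$ does not increase and the same proof applies.

### 5.2 Sample complexity of Median

The main theorem now follows by amplification.

**Theorem 7.** *Let $0<\epsilon\le1/2$, $0<\delta<1$, and $0<L\le d\le U$. With probability at least $1-\delta$, the output $\hat d$ of Median satisfies $(1-2\epsilon)d\le\hat d\le(1+4\epsilon)d$. The number of samples is always bounded by (2), and hence by (1).*

*Proof.* Let $B$ be the number of inaccurate runs. The median can be inaccurate only if $B\ge k/2$. By Theorem 5 and independence, $E[3^B]\le(3/2)^k$. Markov's inequality gives

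$$\Pr[B\ge k/2]\le\frac{(3/2)^k}{3^{k/2}}=(3/4)^{k/2}\le e^{-k/8}\le\delta .$$

The number of samples is at most $k$ times the bound in Theorem 5. □

### 5.3 Sample complexity of Combined

We now reprove Theorem 3 as stated, with $1+2\epsilon$ in place of $1+4\epsilon$. Both steps of Combined see a node only through the bounded variable $X$ of Lemma 1. The mean of $X$ therefore suffices, and no variance is computed.

**Theorem 8.** *With probability at least $1-\delta$, the output of Combined satisfies $|\hat d-d|\le2\epsilon d$. It uses at most $(\ell+1)r+s$ samples, which is bounded by (1).*

*Proof.* The sample count is immediate from the description.

*Step 1.* We have $\deg(v)\le c$ exactly when $X\le1/2$. Lemma 1 and Markov's inequality give two bounds.

- If $c\le d/5$, then $E[1-X]\le1/6$, so $\Pr[X\le1/2]\le1/3$.
- If $c\ge3d$, then $E[X]\le1/4$, so $\Pr[X\le1/2]\ge1/2$.

Both bounds are $1/12$ away from the threshold $5/12$. By Theorem 2, a given guess of the first kind is accepted, or of the second kind rejected, with probability at most $e^{-r/72}\le\delta/(4\ell)$. There are $\ell+1\le2\ell$ guesses, so with probability at least $1-\delta/2$ neither error occurs.

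In that case the selected $c$ exceeds $d/5$, since it was accepted or equals $U$. It is also below $6d$, since it equals $L$ or $c/2$ was rejected.

*Step 2.* Fix such a $c$, and put $p=d/(d+c)\in[1/7,5/6]$. Let $\bar X$ be the average of $X$ over the $s$ fresh samples. Since $1/(\deg(v)+c)=(1-X)/c$,

$$\hat d=\frac{c\bar X}{1-\bar X},\qquad d=\frac{cp}{1-p},\qquad\text{and so}\qquad \frac{\hat d}d-1=\frac{\bar X-p}{p(1-\bar X)} .$$

By Theorem 2, $|\bar X-p|\le\epsilon/8\le1/16$ except with probability at most $2e^{-s\epsilon^2/32}\le\delta/4$. On this event,

$$p(1-\bar X)\ge p\left(\tfrac{15}{16}-p\right)\ge\tfrac1{16}.$$

The last inequality holds by concavity, because the values at $p=1/7$ and $p=5/6$ are $89/784$ and $25/288$. Hence $|\hat d/d-1|\le2\epsilon$, and the total failure probability is at most $3\delta/4$. □

## 6. CONCLUSIONS

The sample bound of Dasgupta, Kumar, and Sarlós follows, in a stronger form, from the single invariant $E[c/d+d/c-1]\le\lambda^2$. The proof needs no crude first estimate, no ratio estimator, and no union bound over scales.

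Like their main theorem, our results concern the ideal model. Nudge changes the sampling distribution after every sample, so a direct random-walk implementation would have to mix again each time. We leave open whether a similar invariant holds when the guess is updated along a single walk.
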